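# A short proof of the weak-coupling equivalence of integrate-and-fire and phase-oscillator models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Politi and Rosenblum found that identical, globally coupled integrate-and-fire oscillators behave, to leading order in the coupling $g$, like suitable Winfree, Kuramoto-Daido and $\delta$-pulse ensembles. We give a short proof that treats the models together. The phase response curve is assumed smooth except at the reset, and the pulses smooth after their onset and exponentially decaying. The four models share the weakly damped part of the splay-state spectrum to first order. Their trajectories stay $O(g)$-close over times $O(1/g)$, for any network size. For continuous pulses, the first three also share, to first order, the period and the transversal exponent of the synchronous state. For leaky neurons with $\alpha$-pulses, partial synchronization branches off the splay state of the Kuramoto-Daido model, and the other models follow it over times $O(1/g)$. Its stability is not addressed.

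## I. Introduction

Collective oscillations are often studied with one variable per unit, but the interaction can be modelled in several ways. In Winfree's model [1] it is the product of a phase response curve (PRC) and a forcing function. In the models of Kuramoto and Daido [2,3] it depends on phase differences. In integrate-and-fire networks it is carried by pulses emitted at a threshold.

Links between these classes have long been known. Averaging leads from weak pulse coupling to phase differences [4–6], and it has been applied more recently to particular Winfree and quadratic integrate-and-fire populations [7,8]. Abbott and van Vreeswijk computed the spectrum of the asynchronous state of an integrate-and-fire network [9]. Van Vreeswijk observed self-consistent partial synchronization (SCPS) beyond its instability [10]. General pulses were treated by Olmi, Torcini and Politi [11].

The closest work is that of Politi and Rosenblum [12]. They compare a leaky integrate-and-fire (LIF) network with its Winfree and Kuramoto-Daido reductions, and test a $\delta$-pulse model numerically. Their analytical comparison consists of six calculations, one for each of three models and two regimes. The jump of the PRC at the reset produces boundary terms and a correction to the Floquet exponent. The synchronous LIF state is handled with formulas from earlier work.

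In this paper the six calculations are replaced by two, and no formula is imported. The idea is to perturb only quantities that are continuous at the reset: the number of oscillators that have passed a given phase, and the time at which they pass it. The PRC is then never differentiated, and its jump needs no treatment.

The ingredients have precedents. The first variable is the time integral of the flux used in Ref. [9], and cumulative distributions are central to Ref. [13]. Perturbations of firing times appear in Refs. [14–16]. The secular equation of a rank-one perturbation is classical [17]. What we add is their use for all the models at once, with error bounds.

Section II defines the models. Section III states the equivalence and corrects three points of Ref. [12]. Section IV deals with SCPS, and Sec. V lists open problems. The two calculations are in Appendices A and B. Appendices C and D prove the statements on trajectories and on the onset of SCPS, which Ref. [12] supports by formal arguments and simulations.

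## II. Model classes and regimes

### A. Integrate-and-fire oscillators

Consider $N$ potentials obeying

$$\dot u_i=F(u_i)+gE(t),\qquad E(t)=\frac1N\sum_{j,k}K(t-t_j^k),\tag{1}$$

with $F\in C^1[0,1]$ positive. At its firing times $t_j^k$, the potential $u_j$ reaches 1 and is reset to 0. The pulse $K$ vanishes for $t<0$, has unit area, and is $C^2$ on $[0,\infty)$, with $K,K',K''=O(e^{-2\gamma t})$ for some $\gamma>0$.

As in Ref. [9], put $\phi=\nu\int_0^u du'/[F(u')+g\nu]$. The frequency $\nu=1/\tau$ is the solution of $\phi(1)=1$ close to the uncoupled one. Then

$$\dot\phi_i=\nu+g\Gamma(\phi_i)(E-\nu),\qquad \Gamma=\frac{\nu}{F+g\nu}.\tag{2}$$

The PRC $\Gamma$ is $C^1$ on $[0,1]$. Its periodic extension may jump at the integers.

The *LIF case* is $F=a-u$ and $K=\alpha^2te^{-\alpha t}$, with $a>1$ and $\alpha>0$. Writing $\tilde a=a+g\nu$, one has

$$\Gamma(\phi)=\frac{\nu}{\tilde a}e^{\tau\phi},\qquad \tau=\ln\frac{\tilde a}{\tilde a-1}.\tag{3}$$

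### B. The four models

Define the periodic functions

$$S(\phi)=\sum_{l\ge0}K\big(\tau(\phi+l)\big)-\nu\quad(0\le\phi<1),\qquad G(\xi)=\int_0^1\Gamma(\xi+\psi)S(\psi)\,d\psi.\tag{4}$$

Both have zero mean. The function $G$ is Lipschitz, because $\Gamma$ has bounded variation and $S$ is bounded. The models of Ref. [12] all read

$$\dot\phi_i=\nu+\frac gN\sum_jW_{ij},\tag{5}$$

with the following interactions.

| Model | $W_{ij}$ |
|---|---|
| A (integrate-and-fire) | $\Gamma(\phi_i)\,[\sum_kK(t-t_j^k)-\nu]$ |
| B (Winfree) | $\Gamma(\phi_i)\,S(\phi_j)$ |
| C (Kuramoto-Daido) | $G(\phi_i-\phi_j)$ |
| D ($\delta$-pulses) | $G(\phi_i)\,[\tau\sum_k\delta(t-t_j^k)-1]$ |

Phases are real numbers, and an oscillator fires when it first reaches each integer above its initial phase. In model D, $G$ is evaluated just before each kick, and simultaneous spikes are processed one at a time, in any order.

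In the *synchronous state* all phases coincide. In the *splay state*, considered for $N=\infty$, the phase density is $P=1$.

### C. Notation

Throughout, $|g|$ is small. The constants in $O(\cdot)$, and those called $M$, depend only on bounds for $\nu$, $\tau$, $\|\Gamma\|_{C^1[0,1]}$ and the pulse. The dependence of $\nu$ and $\Gamma$ on $g$ is therefore harmless.

We write $f_n=\int_0^1f e^{2\pi in\phi}d\phi$, $z_n=i\omega_n=2\pi in\nu$, and $\hat K(\mu)=\int_0^\infty Ke^{-\mu t}dt$. Unfolding the sum in Eq. (4) gives

$$S_{-n}=\nu\hat K(z_n),\qquad G_n=\nu\,\Gamma_n\hat K(z_n)\qquad(n\ne0).\tag{6}$$

## III. Comparison of the models

### A. Splay state

**Theorem 1.** *For small $|g|$, in each of the models A–D, the nonzero eigenvalues of the splay state with $\mathrm{Re}\,\mu\ge-\gamma$ are*

$$\mu_n=z_n+g\delta_n\,[1+O(g)],\qquad \delta_n=z_n\Gamma_n\hat K(z_n),\tag{7}$$

*one for each $n\neq0$. The error is uniform in $n$ and vanishes in model C. For fixed $n$ with $\delta_n\ne0$, the eigenfunction tends to the $n$th Fourier mode as $g\to0$.*

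The proof is in Appendix A. In the LIF case $\Gamma_n=\nu^2(e^\tau-1)/[\tilde a(1+z_n)]$, so that

$$\delta_n=\frac{\alpha^2\nu^2(e^\tau-1)}{\tilde a}\,\frac{z_n}{(1+z_n)(\alpha+z_n)^2}.\tag{8}$$

This is Eq. (23) of Ref. [12], except that the factor $z_n$ is missing there. The omission is a misprint, since the factor appears in the appendix of that paper. From Eq. (8),

$$\frac{\mathrm{Re}\,\delta_n}{|\delta_n|}=\frac{|\omega_n|\,(\alpha^2+2\alpha-\omega_n^2)}{(\alpha^2+\omega_n^2)\sqrt{1+\omega_n^2}}.\tag{9}$$

As $\alpha$ grows, the first sign change occurs for $n=\pm1$, at

$$\alpha_c=-1+\sqrt{1+4\pi^2\nu^2}.\tag{10}$$

Fix $\alpha$ below the value of $\alpha_c$ at $g=0$. The ratios (9) are then negative and tend to $-1$ as $|n|\to\infty$, so they stay away from zero. By Eq. (7), all nonzero eigenvalues of all four models have negative real part for small $g>0$. If $\alpha$ is fixed above that value, then $\mathrm{Re}\,\mu_1>0$ for small $g>0$.

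### B. Synchronous state

Let $T$ be the period. Let $\lambda$ be the transversal exponent, that is, the growth rate of an infinitesimal lag between two oscillators driven by the synchronous cluster.

**Theorem 2.** *Assume $K(0)=0$. Then $G$ is $C^1$ on the circle. For small $|g|$, each of the models A, B and C has a synchronous solution with $T\in[\tau/2,2\tau]$, and every such solution satisfies*

$$T=\tau-g\tau^2G(0)+O(g^2),\qquad \lambda=gG'(0)+O(g^2).\tag{11}$$

Appendix B contains the proof and the evaluation for the LIF case. With $x=e^{-\alpha\tau}$ and

$$H=\frac{x(e^\tau-1)}{(\alpha-1)(1-x)^2}-\frac{\nu(1-xe^\tau)}{(\alpha-1)^2(1-x)},\tag{12}$$

extended by continuity to $\alpha=1$, the result is

$$T=\tau+\frac ga\left[\tau\alpha^2H+\nu(e^\tau-1)\right]+O(g^2),\tag{13}$$

$$\lambda=-\frac{g\alpha^2}{a}\left[H+\frac{x(e^\tau-1)}{(1-x)^2}\right]+O(g^2).\tag{14}$$

These are Eqs. (27) and (28) of Ref. [12]. Moreover, $\lambda>0$ for every fixed $\alpha>0$ and small $g>0$.

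Two discrepancies between the models are reported in Ref. [12], and both disappear. The first is that the period correction of model A is $g\tau\alpha^2H/a$, without the second term of Eq. (13). That correction, however, is measured from the uncoupled period $\tau_0$, whereas $\tau$ depends on $g$. By Eq. (3),

$$\tau=\tau_0-g\nu(e^\tau-1)/a+O(g^2).$$

Hence $T=\tau_0+g\tau\alpha^2H/a+O(g^2)$ in all three models.

The second is a difference between the left and right derivatives of $G$ at the origin. Theorem 2 excludes it for continuous pulses, which include $\alpha$-pulses.

### C. Arbitrary initial conditions

**Theorem 3.** *Start the four models from the same phases. In model A, the spikes emitted before $t=0$ may leave any continuous field of size $O(e^{-\gamma t})$. For small $|g|$, every $N$, every $t\ge0$ and $X=A,B,D$,*

$$\max_i|\phi_i^X(t)-\phi_i^C(t)|\le M|g|\,e^{M|g|t}.\tag{15}$$

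The proof is in Appendix C. The coupling rearranges the phases over times of order $1/|g|$, and on that scale the error is $O(g)$. In this sense any pulse allowed in Sec. II can be replaced by a $\delta$-pulse, with $G$ as the new PRC.

## IV. Partial synchronization

A density $P(\phi-\Omega t)$ solves model C when its flux in the rotating frame is a constant $\eta$:

$$(\nu-\Omega+g\,G*P)\,P=\eta,\tag{16}$$

where $*$ denotes convolution on the circle. In this frame an oscillator has velocity $\eta/P$, so one turn takes a time $1/|\eta|$. Its mean frequency is therefore $\Omega+\eta$. SCPS corresponds to a nonuniform $P$ with $\eta\ne0$.

**Theorem 4.** *Consider model C in the LIF case, with any fixed small $g>0$. There is a smooth branch of positive solutions of Eq. (16), parametrized by a small $r>0$, with $\eta>0$ and*

$$\alpha-\alpha_c=\kappa r^2+O(r^3),\qquad \Omega=\nu+gG_1+O(r^2),$$

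$$P_1=r+O(r^3),\qquad P_2=\frac{G_1\,r^2}{G_1-G_2}+O(r^3).\tag{17}$$

*Here $\kappa>0$, and $G_1<0$ and $G_2$ are evaluated at $\alpha_c$. In each of the models A–D, $N$ oscillators started at the $N$-quantiles of $P$, with an initial field as in Theorem 3, follow the trajectories of this solution to within $M(g+1/N)e^{Mgt}$.*

The Kuramoto order parameter $|P_1|$ thus grows as $\sqrt{\alpha-\alpha_c}$, and the oscillators outrun their distribution. Reference [12] obtains this scaling from a two-mode truncation, and Ref. [18] studies Eq. (16) for a biharmonic coupling. The proof in Appendix D needs no truncation, and an exact sum rule fixes the sign of $\kappa$.

## V. Summary and open problems

Each part of the equivalence has a short explanation. In the splay state, the secular equations of the models have the same poles and residues. In the synchronous state, the passage times obey the same equation to first order. Along a general trajectory, one cycle of a sender shifts a receiver by the same amount in every model.

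We have not proved that SCPS is stable, or that it persists for infinite times in models A, B and D. The evidence for both in Ref. [12] is numerical, as is the agreement found there at moderate coupling.

## Appendix A: Spectrum of the splay state

For $N=\infty$ the density obeys $\partial_tP=-\partial_\phi J$, with $J=(\nu+gv)P$. Here $v$ is the population average of $W_{ij}$, and $J(0,t)=J(1,t)$ is the firing rate. In the splay state $P=1$, $J=\nu$ and $v=0$.

A perturbation with exponent $\mu\ne0$ and square-integrable density can be written as

$$J=\nu+\mu\,q(\phi)e^{\mu t},\qquad P=1-q'(\phi)e^{\mu t}.$$

The first relation defines $q$, and the second is the continuity equation. The boundary condition says only that $q$ is continuous on the circle. Denoting the amplitude of $v$ by the same letter, the linearization of $J=(\nu+gv)P$ is $\mu q+\nu q'=gv$, that is,

$$(\mu-z_n)\,q_n=g\,v_n.\tag{A1}$$

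The firing rate is perturbed by $\mu\sum_mq_m$, and the $m$th mode of the density by $\tau z_mq_m$. With $h(\mu)=\mu\hat K(\mu)$, Eq. (6) gives

$$v_n^A=\Gamma_n\sum_mh(\mu)q_m,\qquad v_n^B=\Gamma_n\sum_mh(z_m)q_m,$$

$$v_n^C=\delta_nq_n,\qquad v_n^D=\tau G_n\sum_m\mu\,q_m.$$

Model C is diagonal, which settles it. The other three have the form

$$v_n=b_n\varepsilon,\qquad \varepsilon=\sum_mc_m(\mu)q_m,\qquad\text{with}\quad b_nc_n(z_n)=\delta_n.$$

If $\mu$ is none of the $z_m$, Eq. (A1) gives $q_m=gb_m\varepsilon/(\mu-z_m)$. Hence $\mu$ is an eigenvalue exactly when

$$g\,\Phi(\mu)=1,\qquad \Phi(\mu)=\sum_m\frac{b_mc_m(\mu)}{\mu-z_m}.\tag{A2}$$

In all three models, $\Phi$ has residue $\delta_n$ at $z_n$.

Let $\mathrm{Re}\,\mu\ge-\gamma$, let $z_n$ be the nearest of the points $z_m$, and write $\Phi=\delta_n/(\mu-z_n)+Q_n(\mu)$. The remainder $Q_n$ is analytic and bounded uniformly in $n$. To see this, note that $h(\mu)=K(0)+\int_0^\infty K'e^{-\mu t}dt$ and $h'$ are bounded in the half-plane, and that $|\mu-z_m|\ge\pi\nu|m-n|$. In models A and B the sum over $m\ne n$ is then bounded by the Cauchy-Schwarz inequality, since $\sum|\Gamma_m|^2<\infty$. Model A has the further bounded term $\Gamma_n[h(\mu)-h(z_n)]/(\mu-z_n)$. Finally, $\Phi^D=\Phi^B+\tau G(0)$.

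Equation (A2) now reads

$$\mu-z_n=\frac{g\delta_n}{1-gQ_n(\mu)}.\tag{A3}$$

For small $|g|$, independently of $n$, the right-hand side has modulus less than $\rho=\min(\gamma,\pi\nu)$. All roots therefore lie in the disc $|\mu-z_n|<\rho$, and Rouché's theorem gives exactly one. It has the form (7). For $n=0$ it is the excluded value $\mu=0$.

It remains to examine $\mu=z_n$, $n\neq0$, which solves Eq. (A3) exactly when $\delta_n=0$. At this point the $n$th equation (A1) says $b_n\varepsilon=0$.

- If $b_nc_n\ne0$, this forces $\varepsilon=0$ and then $q=0$.
- If $c_n=0$, the $n$th Fourier mode is an eigenfunction.
- If $b_n=0\ne c_n$, take $q_m=gb_m/(z_n-z_m)$ for $m\ne n$ and choose $q_n$ so that $\varepsilon=1$.

So $z_n$ is an eigenvalue exactly when $\delta_n=0$, as required.

For fixed $n$ with $\delta_n\ne0$ and $m\ne n$, Eqs. (A1) and (A3) give $|q_m/q_n|=O(g)\,|b_m|/|m-n|$. This proves the statement on eigenfunctions. ∎

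## Appendix B: Period and exponent of the synchronous state

Since $K(0)=0$, the function $S$ is Lipschitz on the circle. Writing $G(\xi)=\int_0^1\Gamma(\phi)S(\phi-\xi)\,d\phi$, we obtain

$$G'(\xi)=-\int_0^1\Gamma(\phi)S'(\phi-\xi)\,d\phi.\tag{B1}$$

This is a convolution of bounded functions, so it is continuous. In model C, Eq. (5) gives $1/T=\nu+gG(0)$ and $\lambda=gG'(0)$ directly.

In models A and B all oscillators feel one field $\varepsilon(t)$. The time at which an oscillator passes the phase $\phi$ obeys

$$\frac{dt}{d\phi}=\frac1{\nu+g\Gamma(\phi)\varepsilon(t)}.\tag{B2}$$

Let the cluster fire at $t=0$. On $[0,T]$ the field is $\sum_{l\ge0}K(t+lT)-\nu$ in model A, and $S(\phi(t))$ in model B.

In model B the periodic solution exists because $\dot\phi>0$. In model A, any trial period $T\in[\tau/2,2\tau]$ defines a bounded periodic field. The resulting $t(1)=\tau+O(g)$ is continuous in $T$, so $t(1)=T$ has a solution.

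In both models $t(\phi)=\tau\phi+O(g)$. The arguments $t(\phi)+lT$ and $\tau(\phi+l)$ thus differ by $(l+1)O(g)$. By the decay of $K'$ and $K''$ in model A, and directly in model B,

$$\varepsilon(t(\phi))=S(\phi)+O(g),\qquad \dot\varepsilon(t(\phi))=\nu S'(\phi)+O(g)\qquad(0<\phi<1).$$

*Integrating* Eq. (B2) gives $T=\tau-g\tau^2\int_0^1\Gamma S\,d\phi+O(g^2)$, which is the first part of Eq. (11).

*Linearizing* Eq. (B2) in $t$ gives, for a time lag $s$,

$$\frac{d\ln|s|}{d\phi}=-\frac{g\Gamma\dot\varepsilon}{(\nu+g\Gamma\varepsilon)^2}=-g\tau\,\Gamma S'+O(g^2).$$

This holds for lags of either sign, by dominated convergence: $\varepsilon$ is Lipschitz, and the orbit meets its corners only at $\phi=0,1$. A time lag is unchanged by the reset. By Eq. (B1), $\lambda T=g\tau G'(0)+O(g^2)$, which is the second part. ∎

In the LIF case, summing the series (4) gives, on $[0,\tau]$,

$$\bar E(t):=\nu+S(\nu t)=\alpha^2e^{-\alpha t}\left[\frac t{1-x}+\frac{\tau x}{(1-x)^2}\right].$$

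Only one elementary integral is needed, $\int_0^\tau e^t\bar E\,dt=-\alpha^2\tau H$. Indeed,

$$G(0)=\frac{\nu^2}{\tilde a}\int_0^\tau e^t(\bar E-\nu)\,dt,\qquad G'(0)=\frac\nu{\tilde a}\int_0^\tau e^t\,[\bar E(t)-\bar E(0)]\,dt,$$

where the second formula is Eq. (B1) integrated by parts, using $\bar E(\tau)=\bar E(0)$. Equations (13) and (14) follow.

Since $\bar E$ is strictly log-concave, it exceeds its common endpoint value inside the interval. Hence $G'(0)>0$. A sign argument of this kind was used for two neurons in Ref. [14].

## Appendix C: Closeness of the trajectories

As long as no oscillator has fired twice within a time $\tau/2$, the integral of $|W_{ij}|$ over any window of length $2\tau$ is $O(1)$. Hence

$$\phi_i(t)-\phi_i(s)=\nu(t-s)+O(g),\qquad 0\le t-s\le2\tau.\tag{C1}$$

A first such double firing would need a phase gain of at least 1, while Eq. (C1) allows only $1/2+O(g)$. So Eq. (C1) holds at all times, in every model. It follows that each oscillator fires before $t=2\tau$, and afterwards at intervals $\tau+O(g)$.

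Take one interspike interval $[t_*,t_{**})$ of the sender $j$. Put $\xi=\phi_i(t_*)$ and $\psi=\nu(t-t_*)$. Modulo 1, Eq. (C1) gives $\phi_j=\psi+O(g)$ and $\phi_i=\xi+\psi+O(g)$. We claim that, along a trajectory of any of the models, each of the four expressions for $W_{ij}$ satisfies

$$\int_{[t_*,t_{**})}W_{ij}\,dt=\tau G(\xi)+O(|g|+e^{-\gamma t_*}).\tag{C2}$$

- **B.** The integrand is $\Gamma(\xi+\psi)S(\psi)+O(g)$, except for a time $O(g)$ during which an argument is close to an integer. Equation (4) gives the claim.
- **A.** The $l$th earlier spike of $j$ has age $\tau(\psi+l)+O(gl)$. For $\psi<1$ the bracket in $W_{ij}$ is therefore $S(\psi)+O(|g|+e^{-\gamma t_*})$. The last term covers the initial field and the missing tail of the series (4). The argument for B now applies.
- **C.** The integrand is $G(\xi)+O(g)$.
- **D.** The single kick gives $\tau G(\xi)+O(g)$. The remaining term is $O(g)$, because $G$ has zero mean.

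Sum Eq. (C2) over the cycles of $j$, noting that the two incomplete cycles contribute $O(1)$, and average over $j$. In every model,

$$\phi_i(t)=\phi_i(0)+\nu t+\frac gN\sum_j\int_0^tG(\phi_i-\phi_j)\,ds+O(|g|+g^2t).\tag{C3}$$

Model C satisfies this with no error. Since $G$ is Lipschitz, the left-hand side $d(t)$ of Eq. (15) obeys

$$d(t)\le M(|g|+g^2t)+M|g|\int_0^td(s)\,ds.$$

Gronwall's inequality gives Eq. (15), with a larger $M$. ∎

## Appendix D: The branch of partially synchronous states

Let $\sigma$ be real, and let $w$ be a continuous function of zero mean, with $|w|<1$, such that

$$\sigma w=G*\frac{w}{1-w}.\tag{D1}$$

Put $P=p/(1-w)$, where $p$ normalizes the mass. Since $G*1=0$, we have $G*P=p\sigma w$. Equation (16) then holds with $\Omega=\nu+gp\sigma$ and $\eta=-gp^2\sigma$.

**Existence.** By Eq. (6), $1/G_n$ is a positive multiple of

$$\alpha^2-(1+2\alpha)\omega_n^2+i\omega_n(\alpha^2+2\alpha-\omega_n^2).$$

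At $\alpha_c$, therefore, $G_1<0$ and $\partial_\alpha\mathrm{Im}\,G_1\ne0$, while $G_n$ is not real for $|n|\ge2$.

We use the rescaling of Crandall and Rabinowitz [19]. Set $w=rf$ with $f=2\cos2\pi\phi+y$, where $y$ is real and continuous and $y_0=y_{\pm1}=0$. Equation (D1) becomes

$$\sigma f-G*\frac f{1-rf}=0,$$

a smooth equation with values in the continuous functions of zero mean. At $r=0$ it is solved by $(y,\sigma,\alpha)=(0,G_1,\alpha_c)$. Its derivative in these three unknowns has two blocks:

- On the higher harmonics it is $y\mapsto\sigma y-G*y$. This map is injective, and hence invertible by the Fredholm alternative, since convolution with $G$ is compact.
- On the first harmonic it is $(d\sigma,d\alpha)\mapsto d\sigma-\partial_\alpha G_1\,d\alpha$, which is invertible from $\mathbb R^2$ to $\mathbb C$.

The implicit function theorem gives a smooth branch on which $y$, $\sigma-G_1$ and $\alpha-\alpha_c$ are $O(r)$. As $\sigma<0$, we have $\eta>0$.

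**Shape.** Expanding $P=p/(1-w)$ gives $P=1+w+2r^2\cos4\pi\phi+O(r^3)$, uniformly in $\phi$. Also $w_n=G_nP_n/(p\sigma)$, and $1-G_n/(p\sigma)$ stays away from zero for $|n|\ge2$. This yields Eq. (17) and $\sum_{n\ge3}|P_n|^2=O(r^6)$.

**Direction.** We have $\int_0^1P\,(G*P)'\,d\phi=p^2\sigma\int_0^1w'/(1-w)\,d\phi=0$. Since $\delta_n=2\pi inG_n$, Parseval's identity turns this into the sum rule

$$\sum_{n\ge1}|P_n|^2\,\mathrm{Re}\,\delta_n=0.$$

Consequently,

$$\mathrm{Re}\,\delta_1=-\left|\frac{G_1}{G_1-G_2}\right|^2r^2\,\mathrm{Re}\,\delta_2+O(r^3).$$

By Eq. (9), $\mathrm{Re}\,\delta_2<0$ at $\alpha_c$, and $\mathrm{Re}\,\delta_1$ crosses zero there with positive slope. Hence $\alpha-\alpha_c=\kappa r^2+O(r^3)$ with $\kappa>0$. The expansion of $\Omega$ follows from $p\sigma r=G_1(\alpha)P_1$.

**Finite networks.** Let $\chi_i(t)$ be the trajectories of the rotating solution that start at the $N$-quantiles. The mass between neighbours remains $1/N$, so $N^{-1}\sum_jG(\phi-\chi_j)$ differs from the continuum interaction by $O(1/N)$. The $\chi_i$ therefore satisfy Eq. (C3) with error $O(gt/N)$. Gronwall's inequality, applied as in Appendix C, gives the last statement of Theorem 4. ∎

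## References

[1] A. T. Winfree, J. Theor. Biol. **16**, 15 (1967).

[2] Y. Kuramoto, *Chemical Oscillations, Waves, and Turbulence* (Springer, 1984).

[3] H. Daido, Physica D **91**, 24 (1996).

[4] Y. Kuramoto, Physica D **50**, 15 (1991).

[5] G. B. Ermentrout and N. Kopell, J. Math. Biol. **29**, 195 (1991).

[6] D. Golomb, D. Hansel and G. Mato, in *Handbook of Biological Physics*, Vol. 4 (Elsevier, 2001).

[7] D. Pazó and E. Montbrió, *Low-dimensional dynamics of populations of pulse-coupled oscillators*, arXiv:1305.4044.

[8] P. Clusella, B. Pietras and E. Montbrió, *Kuramoto model for populations of quadratic integrate-and-fire neurons with chemical and electrical coupling*, arXiv:2110.07665.

[9] L. F. Abbott and C. van Vreeswijk, Phys. Rev. E **48**, 1483 (1993).

[10] C. van Vreeswijk, Phys. Rev. E **54**, 5522 (1996).

[11] S. Olmi, A. Torcini and A. Politi, *Linear stability in networks of pulse-coupled neurons*, arXiv:1311.2731.

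[12] A. Politi and M. Rosenblum, Phys. Rev. E **91**, 042916 (2015). Equation numbers and corrections refer to arXiv:1504.06126.

[13] A. Mauroy and R. Sepulchre, *Global analysis of a continuum model for monotone pulse-coupled oscillators*, arXiv:1102.4511.

[14] C. van Vreeswijk, L. F. Abbott and G. B. Ermentrout, J. Comput. Neurosci. **1**, 313 (1994).

[15] W. Gerstner, J. L. van Hemmen and J. D. Cowan, Neural Comput. **8**, 1653 (1996).

[16] P. C. Bressloff and S. Coombes, Neural Comput. **12**, 91 (2000).

[17] T. Kato, *Perturbation Theory for Linear Operators* (Springer, 1966), Ch. IV.

[18] P. Clusella, A. Politi and M. Rosenblum, *A minimal model of partial synchrony*, arXiv:1607.07178.

[19] M. G. Crandall and P. H. Rabinowitz, J. Funct. Anal. **8**, 321 (1971).
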